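# A Short Convergence Proof for Quantized Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantized decentralized federated learning (QDFL), nodes alternate local gradient steps with the exchange of quantized model differences. Chen, Liu, Chen and Wang stated a non-convex convergence bound for its Lloyd-Max version, LM-DFL. We prove this bound, with its original constants, in about one page, under the hypotheses that the original argument uses. Every quantity is measured in one norm averaged over the whole run, so the consensus analysis becomes a single scalar inequality. The hypotheses matter: we show that the theorem is false for the algorithm as printed, because the Lloyd-Max quantizer is biased and because the model estimates accumulate error. We then show that the same short proof gives the bound for the deterministic Lloyd-Max quantizer when the communication step preserves the average model.

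**Index Terms.** Decentralized federated learning, convergence analysis, Lloyd-Max quantizer.

## I. Introduction

Much of the data used in machine learning is produced on devices that cannot afford to upload it. Federated learning trains a model while leaving the data in place [2]. Its decentralized form also removes the server, and each node talks only to its neighbors. The links then become the scarce resource, which motivates local updates and quantization.

Convergence proofs for such methods must control the disagreement between nodes. The works in [3] and [4] expanded it in powers of the mixing matrix and estimated the resulting sums. The work in [5] followed this route with quantization, assuming bounded gradients. A recursion for the squared disagreement was used in [6], and the dependence on the topology was sharpened in [7]. The work in [8] handled compression through a Lyapunov function with tuned weights.

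Quantization can also destroy convergence. Accumulation of quantization error was observed in [9], and counterexamples for sign quantizers were given in [10]. CHOCO-SGD [11] avoids both problems by preserving the average model. Its non-convex analysis in [12] assumes bounded gradient moments.

The main theorem of Chen et al. [1, Thm. 3] is an explicit $\mathcal O(1/\sqrt K)$ bound for LM-DFL, deduced from a general bound [1, Lemma 2]. However, its proof takes several pages, and it treats a deterministic quantizer as unbiased and an estimated model as exact. We give a short proof and identify the settings in which it applies.

- **A short proof with the same constants:** Theorem 1 proves the bound for the update rule and the quantizer properties used in the proof in [1]. Theorem 2 adds heterogeneous data.
- **Counterexamples to the literal statement:** Proposition 1 shows that each of the two steps just mentioned leads to a false conclusion. The theorem therefore cannot be proved for Algorithm 2 of [1] as printed.
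- **A guarantee for the Lloyd-Max quantizer:** Theorem 3 recovers the bound for this quantizer, using the communication step of [11].

The descent step below is standard [3], [13]. Bounding the norm of a whole trajectory in terms of itself is the small-gain idea, used in [14] to prove linear convergence of gradient tracking. Our part is to apply it in an averaged $L^2$ norm, in which the descent step is also just an inner product. No result of [1] is used in our proofs.

Section II fixes the model, and Section III contains the main proof. Section IV treats the Lloyd-Max quantizer, and Section V concludes.

### A. Notations

Let $\mathbf 1\in\mathbb R^N$ be the all-ones vector and $\mathbf J=\mathbf 1\mathbf 1^\top/N$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$. A quantizer acts on a matrix column by column.

## II. System Model

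### A. Learning Problem

Node $i\in\{1,\dots,N\}$ has a loss $F_i:\mathbb R^d\to\mathbb R$ and holds a fraction $w_i$ of the data. The nodes seek a stationary point of $F=\sum_i w_iF_i$.

### B. Learning Strategy

The columns of $\mathbf X_k\in\mathbb R^{d\times N}$ are the local models at the start of round $k=1,\dots,K$. Their average is $\mathbf u_k=\mathbf X_k\mathbf 1/N$. As in [1], all nodes start at the same point $\mathbf u_1$.

**Local update:** Starting from $\mathbf X_{k,0}=\mathbf X_k$, the nodes compute
$$\mathbf X_{k,t+1}=\mathbf X_{k,t}-\eta\mathbf G_{k,t},\qquad t=0,\dots,\tau-1.\tag{1}$$
Column $i$ of $\mathbf G_{k,t}$ is a stochastic gradient of $F_i$ at $\mathbf x^{(i)}_{k,t}$, the $i$-th column of $\mathbf X_{k,t}$. Put $\mathbf P_k=\mathbf X_{k,\tau}-\mathbf X_k$.

**Inter-node communication:** Two different rules appear in [1]. For a mixing matrix $\mathbf C$ and a quantizer $Q$, the *direct rule* [1, eq. (20)] is
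$$\mathbf X_{k+1}=[\mathbf X_k+Q(\mathbf P_k)]\mathbf C.\tag{2}$$
The *estimate rule* [1, eqs. (21)–(22) and Algorithm 2] starts from $\hat{\mathbf X}_1=Q(\mathbf X_1)$ and is
$$\begin{aligned}\mathbf X_{k+1}&=[\hat{\mathbf X}_k+Q(\mathbf P_k)]\mathbf C,\\ \hat{\mathbf X}_{k+1}&=\hat{\mathbf X}_k+Q(\mathbf P_k)+Q(\mathbf X_{k+1}-\mathbf X_{k,\tau}).\end{aligned}\tag{3}$$
The proof in [1, App. B] replaces the estimated model by the true one, so it concerns (2).

### C. LM Quantizer

The Lloyd-Max (LM) quantizer $Q_L$ keeps the signs of the entries of a vector and fits $s$ levels to the distribution of their magnitudes. We take this to be the empirical distribution. Thus the magnitudes are split into at most $s$ intervals, chosen to minimize the squared error, and each magnitude is replaced by the mean of those in its interval.

## III. Performance of QDFL

We first state the hypotheses and the target bound. We then prove two lemmas and deduce the theorem.

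### A. Preliminaries

**Assumption 1.** The following conditions of [1] hold.

1. Each $\nabla F_i$ is $L$-Lipschitz.
2. $F\ge F_{\inf}$.
3. Given the past, the stochastic gradient of node $i$ is unbiased and has variance at most $\sigma_i^2$. Put $\sigma^2=\frac1N\sum_i\sigma_i^2$.
4. $\|\nabla F_i-\nabla F\|\le\delta_i$ everywhere. Put $\delta^2=\frac1N\sum_i\delta_i^2$.
5. $\mathbf C=\mathbf C^\top$, $\mathbf C\mathbf 1=\mathbf 1$ and $\zeta=\|\mathbf C-\mathbf J\|_{\rm op}<1$.

**Assumption 2.** Each call to $Q$ uses fresh independent randomness, and for every $\mathbf v$,
$$\mathbb EQ(\mathbf v)=\mathbf v,\qquad \mathbb E\|Q(\mathbf v)-\mathbf v\|^2\le\omega\|\mathbf v\|^2.$$

The proof in [1] uses these properties and attributes them to $Q_L$, with $\omega=d/(12s^2)$. They must be taken as a hypothesis, since the only deterministic unbiased map is the identity. Section IV deals with $Q_L$ itself.

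Write
$$a^2=\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(\mathbf u_k)\|^2,\qquad \alpha=\frac{\zeta^2}{1-\zeta^2}+\frac{\zeta}{(1-\zeta)^2}.$$
For $\delta=0$, $\eta=1/(L\sqrt K)$ and large $K$, the bound of [1, Thm. 3] is
$$a^2\le\frac{2L[F(\mathbf u_1)-F_{\inf}]}{\tau\sqrt K}+\frac{\tau\sigma^2d}{12s^2N\sqrt K}+\frac{\tau\sigma^2}{\sqrt K}+\Big(2\alpha+\frac23\Big)\frac{\sigma^2\tau^2}{K}.\tag{4}$$
To shorten it, put
$$h=L\eta\tau,\qquad A=\frac{2[F(\mathbf u_1)-F_{\inf}]}{\eta\tau K},\qquad \nu=1+\frac\omega N.$$
Then (4) is the case $\delta=0$, $h=\tau/\sqrt K$, $\omega=d/(12s^2)$ of
$$a^2\le A+\nu h\sigma^2+\big(2\alpha+\tfrac23\big)h^2\sigma^2+\delta^2.\tag{5}$$
This is the bound of [1, Lemma 2], stated there under a learning-rate condition equivalent to
$$\nu h+(2\alpha+1)h^2\le1.\tag{6}$$

**Definition 1 (Averaged Norm).** For families of random $d\times N$ matrices, let
$$\langle\mathbf Y_{k,t},\mathbf Z_{k,t}\rangle_{\rm av}=\frac1{NK\tau}\sum_{k=1}^K\sum_{t=0}^{\tau-1}\mathbb E\,{\rm Tr}(\mathbf Y_{k,t}^\top\mathbf Z_{k,t}),$$
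and let $\|\cdot\|_{\rm av}$ be the associated norm. A family indexed by $k$ alone is constant in $t$.

All norms below are finite, by induction on the steps, because the gradients grow at most linearly. Shifting the index drops the first term of the sum and adds a nonnegative last term, so
$$\mathbf Z_1=\mathbf 0\quad\Longrightarrow\quad\|\mathbf Z_k\|_{\rm av}\le\|\mathbf Z_{k+1}\|_{\rm av}.\tag{7}$$

### B. Effect of Communication

Let $\mathbb E_k$ denote expectation given everything up to the end of the local updates of round $k$.

**Lemma 1 (Average and Disagreement).** Under Assumptions 1 and 2, rule (2) satisfies
$$\mathbb E_k[\mathbf u_{k+1}-\mathbf u_k]=\frac{\mathbf P_k\mathbf 1}N,\qquad \mathbb E_k\|\mathbf u_{k+1}-\mathbf u_k\|^2\le\frac\nu N\|\mathbf P_k\|_{\rm F}^2,\tag{8}$$
$$\|\mathbf X_k(\mathbf I-\mathbf J)\|_{\rm av}\le\kappa\|\mathbf P_k\|_{\rm av},\tag{9}$$
where $\kappa=\zeta\sqrt{1+\omega}/(1-\zeta)$.

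*Proof.* We have $\mathbf u_{k+1}-\mathbf u_k=Q(\mathbf P_k)\mathbf 1/N$. Its conditional mean is $\mathbf P_k\mathbf 1/N$, whose squared norm is at most $\|\mathbf P_k\|_{\rm F}^2/N$. Its conditional variance is at most $\omega\|\mathbf P_k\|_{\rm F}^2/N^2$. This gives (8).

Since $\mathbf C\mathbf J=\mathbf J\mathbf C=\mathbf J$,
$$\mathbf X_{k+1}(\mathbf I-\mathbf J)=[\mathbf X_k(\mathbf I-\mathbf J)+Q(\mathbf P_k)](\mathbf C-\mathbf J).$$
Let $c$ be the left side of (9). By (7), the triangle inequality and $\mathbb E\|Q(\mathbf v)\|^2\le(1+\omega)\|\mathbf v\|^2$,
$$c\le\zeta\big(c+\sqrt{1+\omega}\,\|\mathbf P_k\|_{\rm av}\big).$$
Solving for $c$ gives (9). ∎

### C. Convergence of QDFL

Let $\mathbf H_{k,t}$ have columns $\nabla F_i(\mathbf x_{k,t}^{(i)})$, and let $\mathbf R_k$ have columns $\nabla F_i(\mathbf u_k)$. Put
$$m=\|\mathbf G_{k,t}\|_{\rm av},\qquad g=\|\mathbf H_{k,t}\|_{\rm av},\qquad e=\|\mathbf H_{k,t}-\mathbf R_k\|_{\rm av}.$$
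Condition 3 gives $m^2\le g^2+\sigma^2$. Note also that $a=\|\nabla F(\mathbf u_k)\mathbf 1^\top\|_{\rm av}$.

**Lemma 2 (Drift and Descent).** Let Assumption 1 hold, and let the communication rule satisfy (8) and (9) for some $\nu$ and $\kappa$. With $\beta=(\kappa+1/\sqrt2)^2$,
$$e^2\le\beta h^2m^2,\tag{10}$$
$$2\langle\nabla F(\mathbf u_k)\mathbf 1^\top,\mathbf H_{k,t}\rangle_{\rm av}\le A+\nu hm^2.\tag{11}$$

*Proof.* By (1) and Cauchy–Schwarz, for $0\le t\le\tau$,
$$\|\mathbf X_{k,t}-\mathbf X_k\|_{\rm F}^2\le\eta^2t\sum_{j=0}^{\tau-1}\|\mathbf G_{k,j}\|_{\rm F}^2.$$
Taking $t=\tau$ gives $\|\mathbf P_k\|_{\rm av}\le\eta\tau m$. Averaging over $t<\tau$ gives $\|\mathbf X_{k,t}-\mathbf X_k\|_{\rm av}\le\eta\tau m/\sqrt2$. Smoothness and (9) now yield (10):
$$e\le L\|\mathbf X_{k,t}-\mathbf X_k\mathbf J\|_{\rm av}\le(1/\sqrt2+\kappa)hm.$$

Smoothness also gives
$$F(\mathbf u_{k+1})-F(\mathbf u_k)\le\langle\nabla F(\mathbf u_k),\mathbf u_{k+1}-\mathbf u_k\rangle+\tfrac L2\|\mathbf u_{k+1}-\mathbf u_k\|^2.$$
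Take expectations using (8) and the unbiasedness of the gradients, and average over $k$:
$$\frac{F_{\inf}-F(\mathbf u_1)}K\le-\eta\tau\langle\nabla F(\mathbf u_k)\mathbf 1^\top,\mathbf H_{k,t}\rangle_{\rm av}+\frac{L\nu}2(\eta\tau m)^2.$$
Multiplying by $2/(\eta\tau)$ gives (11). ∎

**Theorem 1 (Convergence of QDFL).** Consider rule (2) under Assumptions 1 and 2, with $\delta=0$. Then (5) holds in each of the following cases:

- (a) $\omega$ is arbitrary and $h\le\min\{2/(5\nu),\ \nu/(6\beta)\}$;
- (b) $\omega\le1$ and $h$ satisfies (6).

In particular, if $\omega=d/(12s^2)$ and $\eta=1/(L\sqrt K)$, then (4) holds whenever $\sqrt K\ge\tau\max\{5\nu/2,\ 6\beta/\nu\}$.

*Proof.* Since $\delta=0$, we have $\mathbf R_k=\nabla F(\mathbf u_k)\mathbf 1^\top$. The left side of (11) therefore equals $a^2+g^2-e^2$, and
$$a^2+g^2\le A+\nu hm^2+e^2.\tag{12}$$

(a) Here (10) gives $e^2\le\nu hm^2/6$. From $a\le g+e$ we get $a^2/4\le(g^2+e^2)/2$. Adding this to (12),
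$$\tfrac54a^2+\tfrac12g^2\le A+\nu hm^2+\tfrac32e^2\le A+\tfrac54\nu h(g^2+\sigma^2).$$
As $\frac54\nu h\le\frac12$, we obtain $a^2\le\frac45A+\nu h\sigma^2$, which implies (5).

(b) Here $\kappa\le\sqrt2\,\zeta/(1-\zeta)$, so $\beta\le2\zeta/(1-\zeta)^2+\frac12\le2\alpha+\frac12$. By (10) and (12),
$$a^2+g^2\le A+(\nu h+\beta h^2)(g^2+\sigma^2).$$
Condition (6) gives $\nu h+\beta h^2\le1$. Hence $a^2\le A+(\nu h+\beta h^2)\sigma^2$, which implies (5). ∎

This completes the proof of the main bound. Lemma 2 also covers heterogeneous data.

**Theorem 2 (Heterogeneous Data).** Consider rule (2) under Assumptions 1 and 2. Let $\chi=N\sum_iw_i^2\ge1$, so that $\chi=1$ for datasets of equal size. If
$$h\le\min\Big\{\frac1{16\chi\nu},\ \frac{\nu}{64\chi^2\beta}\Big\},$$
then $a^2\le A+\nu h\sigma^2+\delta^2$. In particular, (5) holds.

*Proof.* See Appendix A. ∎

**Remark 1 (Comparison of Proofs).** The argument in [1, App. B] needs three matrix lemmas, an expansion in powers of $\mathbf C$, trace bounds for the cross terms, and several exchanges of geometric sums. The inequality for $c$ in Lemma 1 replaces all of them. Because we estimate norms rather than their squares, we also need neither the Young parameters of a squared recursion [6] nor the weights of a Lyapunov function [8]. We do not aim at the sharper dependence on $N$ and $\mathbf C$ that [6] and [7] obtain without quantization.

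**Remark 2 (Range of Learning Rates).** The whole range (6) is not valid for large $\omega$, by Proposition 1(c) below. This does not affect (4), which is asserted only for large $K$. We leave open whether the whole range is valid when $\delta>0$ and $\omega\le1$.

**Remark 3 (An Admissible Quantizer).** Subtractive dithering [15] satisfies Assumption 2 with $\omega=d/(12s^2)$. Replace each $r=|v_j|/\|\mathbf v\|$ by $(\lfloor sr+U\rfloor-U+\frac12)/s$, where $U$ is a fresh uniform variable on $[0,1)$ known to the receiver. This uses $s+1$ indices, and the error is uniform on an interval of length $1/s$ centered at zero.

## IV. Performance of LM-DFL

We now show why Theorem 1 needs its hypotheses, and then recover (4) for the deterministic quantizer $Q_L$.

### A. Failure of the Literal Statement

**Proposition 1 (Counterexamples).** Each of the following occurs for a convex problem satisfying Assumption 1 with $\delta=0$ and $\tau=1$.

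- (a) For any $s$ and $N$, both (2) and (3) with $Q=Q_L$ give $a^2=2s$ for all $K$ and $\eta>0$.
- (b) For any $\omega>0$ and $N$, there is a quantizer satisfying Assumption 2 for which (3) with $\eta=1/(L\sqrt K)$ gives $a^2\to\infty$ as $K\to\infty$.
- (c) For large $N$ and $\omega=N$, rule (2) can violate (5) although Assumption 2 and (6) hold.

*Proof.* See Appendix B. ∎

The right side of (4) tends to zero with $K$. So (a) refutes the bound for the LM quantizer under either rule, and (b) refutes it for the estimate rule even when unbiasedness is granted.

### B. Convergence with Average-Preserving Communication

Keep the local updates (1), set $\hat{\mathbf X}_1=\mathbf X_1$, and use the communication step of [11]:
$$\begin{aligned}\hat{\mathbf X}_{k+1}&=\hat{\mathbf X}_k+Q_L(\mathbf X_{k,\tau}-\hat{\mathbf X}_k),\\ \mathbf X_{k+1}&=\mathbf X_{k,\tau}+\gamma\hat{\mathbf X}_{k+1}(\mathbf C-\mathbf I).\end{aligned}\tag{13}$$
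Each node sends one quantized vector per round. Unlike (2), this rule needs no exact copy of a neighbor's model.

Fix $\rho<1$ such that $\|Q_L(\mathbf v)-\mathbf v\|\le\rho\|\mathbf v\|$ for all $\mathbf v$. One may always take $\rho^2=1-1/d$. Indeed, the mean is the best constant on each interval, so the squared error is at most that of the best single level:
$$\|Q_L(\mathbf v)-\mathbf v\|^2\le\|\mathbf v\|^2-\frac1d\Big(\sum_j|v_j|\Big)^2\le\Big(1-\frac1d\Big)\|\mathbf v\|^2.$$
This holds even if the intervals are not optimal.

**Theorem 3 (Convergence with the LM Quantizer).** Consider rule (13) under Assumption 1, with $\delta=0$, $\gamma=(1-\rho)(1-\zeta)/12$ and $\eta=1/(L\sqrt K)$. Then (4) holds whenever
$$\sqrt K\ge6\tau\Big(\frac{24}{(1-\rho)(1-\zeta)^2}+\frac1{\sqrt2}\Big)^2.$$

*Proof.* See Appendix C. ∎

## V. Conclusion

One averaged norm reduces the convergence analysis of QDFL to a triangle inequality for the disagreement and an inner-product inequality for the descent. This gives the bound of [1, Thm. 3], with unchanged constants, for the direct rule and any unbiased quantizer of the stated distortion. The bound is false for the printed LM-DFL algorithm. It holds for the LM quantizer under the average-preserving rule (13).

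## Appendix A: Proof of Theorem 2

Let $\mathbf v_i=\nabla F_i-\nabla F$, evaluated at any one point. We have $\sum_iw_i\mathbf v_i=\mathbf 0$ and $\sum_i(1-Nw_i/\chi)^2=N(1-1/\chi)$. By Cauchy–Schwarz,
$$\Big\|\frac1N\sum_i\mathbf v_i\Big\|=\Big\|\frac1N\sum_i\Big(1-\frac{Nw_i}\chi\Big)\mathbf v_i\Big\|\le\delta\sqrt{1-1/\chi}.$$
Hence the left side of (11) is at least
$$2a^2-2a\delta\sqrt{1-1/\chi}-2ae\ \ge\ (1+1/\chi)a^2-\delta^2-2ae.$$
With $\theta=\nu h$, this gives
$$(1+1/\chi)a^2\le A+\theta\sigma^2+\delta^2+\theta g^2+2ae.\tag{14}$$

We may assume $\delta\le a$ and $\sqrt\theta\,\sigma\le a$, since otherwise the claim is immediate. Then $g\le a+\delta+e\le2a+e$. The hypothesis says that $\theta\le1/(16\chi)$ and $\sqrt\beta\,h\le\sqrt\theta/(8\chi)$. So (10) yields
$$8\chi e\le\sqrt\theta\,(g+\sigma)\le\tfrac14(2a+e)+a.$$
Thus $e\le a/(5\chi)$ and $g\le11a/5$, and
$$\theta g^2+2ae\le\Big(\frac{121}{400}+\frac25\Big)\frac{a^2}\chi\le\frac{a^2}\chi.$$
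Substituting in (14) proves the theorem. ∎

## Appendix B: Proof of Proposition 1

Throughout, $F_i=F$, $\tau=1$ and $\mathbf u_1=\mathbf 0$. All random signs are fair and independent.

In (a) and (b) we take $\mathbf C=\mathbf J$, so every node holds $\mathbf u_k$ at the start of round $k$. Let $\mathbf p_k^{(i)}$ be column $i$ of $\mathbf P_k$, and put $\mathbf r_k=\hat{\mathbf X}_k\mathbf 1/N-\mathbf u_k$. Then $\mathbf r_1=\mathbf 0$, and rule (3) gives
$$\begin{aligned}\mathbf u_{k+1}&=\mathbf u_k+\mathbf r_k+\frac1N\sum_iQ(\mathbf p_k^{(i)}),\\ \mathbf r_{k+1}&=\frac1N\sum_iQ(\mathbf u_{k+1}-\mathbf u_k-\mathbf p_k^{(i)}).\end{aligned}\tag{15}$$
Rule (2) gives the first line with $\mathbf r_k=\mathbf 0$.

**Part (a).** We adapt the construction for signSGD in [10, Sec. 3]. Let $d=2s$, let $\mathbf o\in\mathbb R^d$ be the all-ones vector, and put
$$F(\mathbf x)=2+\mathbf o^\top\mathbf x+\tfrac12\big(\min\{\mathbf o^\top\mathbf x,0\}\big)^2,\qquad \mathbf z=5s\,(1,-1,2,-2,\dots,s,-s)^\top.$$
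Then $F$ is convex, $d$-smooth and at least $3/2$. The stochastic gradient is $\nabla F(\mathbf x)\pm\mathbf z$.

The entries of $\mathbf o\pm\mathbf z$ have magnitudes $5sj-1$ and $5sj+1$, for $j=1,\dots,s$. Grouping them in these $s$ pairs gives squared error $2s$. Any other partition into at most $s$ groups joins entries of different pairs and costs at least $(5s-2)^2/2>2s$. Therefore
$$Q_L\big(-\eta(\mathbf o\pm\mathbf z)\big)=\mp\eta\mathbf z.\tag{16}$$

Consider the convex cone
$$\mathcal K=\{\mathbf v:\ v_{2j-1}+v_{2j}\ge0\text{ for }j=1,\dots,s\}.$$
It contains $\mathbf o$ and $\pm\mathbf z$, and $\nabla F=\mathbf o$ on it. Moreover $Q_L$ maps $\mathcal K$ into itself, because it preserves signs and the weak order of magnitudes.

Suppose $\mathbf u_k,\mathbf r_k\in\mathcal K$. Then $-\mathbf p_k^{(i)}=\eta(\mathbf o\pm\mathbf z)\in\mathcal K$. By (15) and (16), $\mathbf u_{k+1}-\mathbf u_k\in\mathcal K$, and hence $\mathbf u_{k+1},\mathbf r_{k+1}\in\mathcal K$. By induction, $\|\nabla F(\mathbf u_k)\|^2=2s$ for all $k$, under either rule.

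**Part (b).** Let $d=1$ and $F(x)=1+x^2/2$, with stochastic gradient $x\pm1$. Let $Q(v)=(1\pm\sqrt\omega)v$. For fixed numbers $v_i$ with mean $\bar v$,
$$\mathbb E\Big(\frac1N\sum_iQ(v_i)\Big)^2=\bar v^2+\frac\omega{N^2}\sum_iv_i^2\ge\nu\bar v^2.$$
The inputs in the second line of (15) have mean $r_k+\frac1N\sum_i[Q(p_k^{(i)})-p_k^{(i)}]$. Since $\mathbb E(p_k^{(i)})^2\ge\eta^2$,
$$\mathbb Er_{k+1}^2\ge\nu\big(\mathbb Er_k^2+\omega\eta^2/N\big).$$
So $\mathbb Er_k^2\ge\nu^{k-1}\omega\eta^2/N$ for $k\ge2$.

Given the state at the start of round $k$, the mean of $u_{k+1}-(1-\eta)u_k$ is $r_k$. As $\eta=1/\sqrt K\le1$, Jensen's inequality gives $\mathbb Er_k^2\le2\mathbb Eu_{k+1}^2+2\mathbb Eu_k^2$. Taking $k=K-1\ge2$,
$$a^2\ge\frac{\mathbb Er_{K-1}^2}{2K}\ge\frac{\omega\,\nu^{K-2}}{2NK^2}\longrightarrow\infty.$$

**Part (c).** Use the loss, noise and quantizer of (b), with rule (2) and
$$\omega=N\ge2,\qquad\mathbf C=(\mathbf I+\mathbf J)/2,\qquad K=16,\qquad\eta=1/4.$$
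Then $\nu=2$, $\alpha=7/3$ and $A=0$. The left side of (6) is $41/48$, and the right side of (5) is $5/6$.

All eigenvalues of $\mathbf C$ are at least $1/2$, so $\mathbb E\|\mathbf X_2\|_{\rm F}^2\ge N(1+N)\eta^2/4$. Also $\mathbb E\|\mathbf P_2\|_{\rm F}^2\ge\eta^2\mathbb E\|\mathbf X_2\|_{\rm F}^2$. Quantization in round 2 gives $u_3$ the conditional variance $\|\mathbf P_2\|_{\rm F}^2/N$. Hence
$$a^2\ge\frac{\mathbb Eu_3^2}{16}\ge\frac{(1+N)\eta^4}{64},$$
which exceeds $5/6$ for large $N$. ∎

## Appendix C: Proof of Theorem 3

Since $(\mathbf C-\mathbf I)\mathbf 1=\mathbf 0$, rule (13) gives $\mathbf u_{k+1}-\mathbf u_k=\mathbf P_k\mathbf 1/N$. So (8) holds with $\nu=1$. To prove (9), put $\mu=1-\zeta$ and
$$p=\|\mathbf P_k\|_{\rm av},\qquad y=p+\|\mathbf X_k(\mathbf I-\mathbf J)\|_{\rm av},\qquad b=p+\|\mathbf X_k-\hat{\mathbf X}_k\|_{\rm av}.$$
Let $\mathbf Y_k=\mathbf X_{k,\tau}(\mathbf I-\mathbf J)$, and let $\mathbf B_k=\hat{\mathbf X}_{k+1}-\mathbf X_{k,\tau}$ be the quantization error. Then $\|\mathbf Y_k\|_{\rm av}\le y$ and $\|\mathbf B_k\|_{\rm av}\le\rho b$. From (13),
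$$\begin{aligned}\mathbf X_{k+1}(\mathbf I-\mathbf J)&=\mathbf Y_k[(1-\gamma)\mathbf I+\gamma(\mathbf C-\mathbf J)]+\gamma\mathbf B_k(\mathbf C-\mathbf I),\\ \mathbf X_{k+1}-\hat{\mathbf X}_{k+1}&=-\mathbf B_k+\gamma(\mathbf Y_k+\mathbf B_k)(\mathbf C-\mathbf I).\end{aligned}$$
Apply (7) to both identities and use $\|\mathbf C-\mathbf I\|_{\rm op}\le2$:
$$y-p\le(1-\gamma\mu)y+2\gamma b,\qquad b-p\le\rho b+2\gamma(y+b).$$
The first inequality says $\gamma\mu y\le p+2\gamma b$. Inserting it in the second gives
$$(1-\rho)b\le(1+2/\mu)(p+2\gamma b)\le3(p+2\gamma b)/\mu.$$
As $(1-\rho)\mu=12\gamma$, it follows that $2\gamma b\le p$, and so $y\le2p/(\gamma\mu)$. Thus (9) holds with
$$\kappa=\frac{24}{(1-\rho)(1-\zeta)^2}.$$

The proof of Theorem 1(a) uses the communication rule only through Lemma 2, so it applies with this $\kappa$ and $\nu=1$. Its condition on $h=\tau/\sqrt K$ holds because $h\le1/(6\beta)\le2/5$. Therefore $a^2\le\frac45A+\tau\sigma^2/\sqrt K$, which implies (4). ∎
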